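\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\WW{\mathbb{W}}
\def\cR{\mathcal{R}}
\def\bM{\boldsymbol{M}}
\def\bY{\boldsymbol{Y}}
\def\one{\mathbf{1}}
\def\veps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Ranked Sample Paths]{Ranked Sample Paths and the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rank $n\ge3$ independent copies of a real process $X$ at each time, and regard the path of the $r$th largest as a path-valued sequence indexed by $r$. We ask when this sequence is a Markov chain. If the law of $X$ on $[0,T]$ is equivalent to Wiener measure, we show that the sequence is Markov in $r$ if and only if $X$ is Markov in time. If $X$ is a L\'evy process whose initial law is atomless, with support containing a half-line, the sequence is Markov for every finite time horizon if and only if the L\'evy measure is exponential or zero on each side of the origin. Among fractional Brownian motions indexed by $\R$, only Brownian motion has the property. In these three classes, failure of the Markov property excludes Markov dependence of any fixed higher order. We also treat Poisson samples, and show in particular that the ranked paths of the original Brown--Resnick particle system form a homogeneous Markov chain.
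\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The order statistics of a sample from a continuous distribution form a Markov chain: given the $r$th largest value, the values above it are independent of those below it. Much of the distribution theory of order statistics rests on this fact, whose exact range of validity was found in \cite{ABGZ}. Buchmann, Maller and Resnick \cite{BMR} discovered a counterpart in sequence space. Take an iid sequence with a continuous distribution and follow its $r$th largest term as the sample grows. The sequences so obtained form a Markov chain in $r$.

In that setting an observation never moves once it has arrived. Here each observation is a random path, so that observations exchange ranks by crossing, perhaps infinitely often in a finite time. We call a process \emph{Markov in rank} if, for every sample size, its ranked paths form a Markov chain. There is reason to expect this to be rare, since the corresponding property already fails for three Brownian motions observed at two times (Remark~\ref{rem:two}). It turns out to hold for whole Brownian paths, and in three basic classes of processes we find exactly when it holds.

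Section~\ref{sec:Markov} contains the positive result. A continuous Markov process whose law is absolutely continuous with respect to Wiener measure is Markov in rank. So is a jump diffusion, under regularity conditions given there, if the landing point of a jump across a level is independent of its take-off point. In the proof, the $r$th ranked path is seen to interact with one side at a time, and the path itself shows which side that is.

Section~\ref{sec:converse} gives converses for continuous paths. For a law equivalent to Wiener measure, the Markov property in rank is equivalent to the Markov property in time (Theorem~\ref{thm:Wiener}). No regularity of the density is assumed. Fractional Brownian motion on $\R$ is Markov in rank only for Hurst index $1/2$.

In Section~\ref{sec:Levy} we classify L\'evy processes, started from an atomless law whose support contains a half-line. Those which are Markov in rank on every interval $[0,T]$ are the ones with two-sided exponential L\'evy measure, where either side may vanish (Theorem~\ref{thm:Levy}). Section~\ref{sec:Poisson} passes to the Poisson samples of extreme value theory, where the chain becomes homogeneous. Some open questions are listed in Section~\ref{sec:final}.

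We finish this introduction with an account of related work. Pointwise order statistics of independent paths go back at least to the colliding particles of Harris \cite{Harris}; for their limit theory see \cite{BR,DEM,Swanson}. The only earlier result known to us on their Markov structure in the rank is that of \cite{BMR}. Diffusions which interact through nearest neighbour drifts form Markov random fields on path space of second order, but in general not of first order \cite{LRW}. Lemma~\ref{lem:Phi}, one of our tools, builds on the finding of Robert \cite{Robert} that power variations of the maximum of two Brownian motions carry a local time bias, and its proof follows the pattern of \cite{Jacod}. The alternation of moves in Proposition~\ref{prop:propagate} is modelled on the rectangle property of two-party protocols in communication complexity. L\'evy processes with two-sided exponential jumps are known for their memoryless overshoots \cite{KouWang}. We use \cite{RY} for stochastic calculus and \cite{Bogachev} for Gaussian measures.

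\section{Markov Property of the Ranked Paths}\label{sec:Markov}

\subsection{Ranking and Splitting}\label{sec:split}

Let $X$ be a real c\`adl\`ag process on a time interval $\TT$, and let $X_1,X_2,\dots$ be independent copies, called particles. Write $M_n^{(r)}(t)$ for the $r$th largest of $X_1(t),\dots,X_n(t)$, counting multiplicity, and put $\bM_n^{(r)}=(M_n^{(r)}(t),t\in\TT)$. Thus $X$ is \emph{Markov in rank on $\TT$} if $\bM_n^{(1)},\dots,\bM_n^{(n)}$ is a Markov chain for every $n$. Our converses use only the following consequence, for a single $n\ge3$:
\begin{equation}\tag{$W_n$}
\bM_n^{(1)}\text{ and }\bM_n^{(n)}\text{ are independent given }\bM_n^{(2)},\dots,\bM_n^{(n-1)}.
\end{equation}
This is the Markov property of order $n-2$ for a sample of size $n$.

Say that a finite measure $\mu$ on a product of three standard Borel spaces \emph{splits} if
\[
\mu(du,dy,dv)=m(dy)\,\alpha(y,du)\,\beta(y,dv)
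\]
for a finite measure $m$ and probability kernels $\alpha,\beta$. For a probability measure this means that $u$ and $v$ are independent given $y$. A random triple splits if its law does. We write $\|\mu-\mu'\|$ for the total mass of $|\mu-\mu'|$.

\begin{Lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] Let $\mu$ split, and let $K(u,y;du',dy')$ be a finite kernel such that $\mu\otimes K$ is finite. Then $\mu\otimes K$ splits as a measure in the three variables $(u,u')$, $(y,y')$, $v$. The same holds with $u$ and $v$ interchanged.
\item[(b)] If $\mu$ is carried by countably many sets $\{y\in E_j\}$ and its restriction to each of them splits, then $\mu$ splits.
\item[(c)] Fix measurable $f,g$ bounded by $1$, and for a probability measure $\mu$ put $\Delta(\mu)=E_\mu|\Cov_\mu(f(u),g(v)\mid y)|$. Then $|\Delta(\mu)-\Delta(\mu')|\le7\|\mu-\mu'\|$. In particular, splitting is preserved under limits in total variation.
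\item[(d)] If a triple of processes splits on each of an increasing sequence of time intervals, it splits on their union.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The new measure has the form $\gamma(du,du',dy,dy')\beta(y,dv)$. Disintegrate $\gamma$ with respect to $(y,y')$.

(b) Make the sets $E_j$ disjoint and define $\alpha,\beta$ separately on each.

(c) For $|\phi|\le1$, take versions of $E_\mu[\phi\mid y]$ and $E_{\mu'}[\phi\mid y]$ bounded by $1$, and let $s(y)$ be the sign of their difference. The $L^1(\mu)$ norm of the difference is
\[
\int s(y)\bigl(\phi-E_{\mu'}[\phi\mid y]\bigr)\,d(\mu-\mu')\le2\|\mu-\mu'\|.
\]
Applied to $f$, $g$ and $fg$, this shows that the two conditional covariances differ by at most $6\|\mu-\mu'\|$ in $L^1(\mu)$. Both are bounded by $1$, and the claim follows.

(d) Apply martingale convergence to the conditional covariance of functions which depend on just one of the intervals.
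\end{proof}

The last assertion of (c) is in \cite{Lauritzen}. We call the two operations in (a) an \emph{upper move} and a \emph{lower move}. Multiplication by a bounded nonnegative function of $(u,y)$ is a special upper move. Note also that $u$ may be replaced by a function of $(u,y)$, and $v$ by a function of $(y,v)$, without destroying splitting.

\subsection{The Markov Setting}\label{sec:setting}

Fix $T<\infty$. In the rest of this section one of the following is assumed.

\begin{enumerate}
\item[(A)] $X$ is a continuous Markov process on $[0,T]$, not necessarily time homogeneous. There is a continuous, strictly increasing function $\Lambda$ such that, for each $s\in(0,T)$, the law of $\Lambda(X)$ on $[s,T]$ is absolutely continuous with respect to that of standard Brownian motion on $[s,T]$.
\item[(B)] $X$ is the jump diffusion with generator
\[
\tfrac12\sigma^2(x)f''(x)+b(x)f'(x)+\int\bigl(f(z)-f(x)\bigr)q(x,dz).
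\]
The functions $b,\sigma$ are Lipschitz, and either $\sigma>0$ everywhere or $\sigma\equiv0$. The rate $q(x,\R)$ is bounded. The measures $q(x,\cdot)$ and the law of $X(0)$ are atomless. The jumps are \emph{memoryless}: for some probability kernels $\rho^\pm$ and all $a\in\R$,
\begin{equation}\label{e:memoryless}
\begin{aligned}
\one_{\{z>a\}}q(x,dz)&=q(x,(a,\infty))\,\rho^+(a,dz),&&x\le a,\\
\one_{\{z<a\}}q(x,dz)&=q(x,(-\infty,a))\,\rho^-(a,dz),&&x\ge a.
\end{aligned}
\end{equation}
\end{enumerate}

Under (B) with $\sigma>0$, put $\Lambda(x)=\int_0^x dz/\sigma(z)$. Between jumps, $\Lambda(X)$ is a Brownian motion with drift $(b/\sigma-\sigma'/2)(X)$, which is bounded along each path. Girsanov's theorem and localization therefore give the following property, which holds under (A) by assumption.

\begin{enumerate}
\item[(P1)] For $0<s<t\le T$, the law of $\Lambda(X)$ on $[s,t]$, restricted to the event that $X$ has no jump in $[s,t]$, is absolutely continuous with respect to that of Brownian motion on $[s,t]$.
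\end{enumerate}

In all cases $X(t)$ has an atomless law for $t>0$. When $\sigma\equiv0$, this is because $X(t)$ is the image, under an injective flow, of $X(0)$ or of the last landing point. Until Theorem~\ref{thm:Markov} we assume under (A) as well that $X(0)$ has an atomless law. Since $X$ has no fixed jump times, independence gives the first of the next two almost sure properties of a finite sample.

\begin{enumerate}
\item[(P2)] There are no ties at any prescribed time, and there are finitely many jumps. At a jump time just one particle jumps, and its take-off point, its landing point and the positions of the other particles are all distinct.
\item[(P3)] Three particles are never at the same position.
\end{enumerate}

Property (P3) follows from (P1), (P2) and the polarity of points for planar Brownian motion. When $\sigma\equiv0$ there are no ties at all, since distinct solutions of $\dot x=b(x)$ do not meet.

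\subsection{Contacts between Neighbouring Ranks}\label{sec:contacts}

Let $I\subset(0,\infty)$ be a dyadic interval $[j2^{-m},(j+1)2^{-m}]$ and $y$ a path. With $h=2^{-k}$, define
\[
\eta_{t,h}(y)=h^{-1}\bigl(y(t+h)-y(t)\bigr)\bigl\{(y(t+2h)-y(t+h))^2-h\bigr\},
\]
and let $\Sigma_k(y)$ be the sum of $\eta_{t,h}(y)$ over all $t\in2h\mathbb Z$ with $[t,t+2h]\subset I$. Put
\[
\Phi_I(y)=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\Sigma_k(y)
\]
if the limit exists in $\R$, and $\Phi_I(y)=0$ otherwise.

\begin{Lemma}\label{lem:Phi}
Let $B_1,B_2$ be independent standard Brownian motions. Almost surely $\Phi_I(B_1)=0$. Almost surely on the event that $B_1$ and $B_2$ meet during $I$,
\[
\Phi_I(B_1\vee B_2)>0>\Phi_I(B_1\wedge B_2).
\]
\end{Lemma}

\begin{proof}
The summands $\eta_{t,h}(B_1)$ are centred, with variance $2h$. Those belonging to non-overlapping blocks are independent. If two different blocks overlap, the shorter lies in one half of the longer, and the factor belonging to the other half is centred and independent of the remaining factors. Thus the $\Sigma_k(B_1)$ are uncorrelated, with variance at most $|I|$. The strong law for uncorrelated variables gives $\Phi_I(B_1)=0$.

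Put $W=(B_1-B_2)/\sqrt2$ and $W'=(B_1+B_2)/\sqrt2$, and let $L$ be the local time of $W$ at $0$. By Tanaka's formula,
\[
M:=B_1\vee B_2=(W'+|W|)/\sqrt2=B+L/\sqrt2,
\]
where $B$ is a standard Brownian motion in the filtration of $(W,W')$. Write $E_w$ for expectation when $W(0)=w$, and set
\[
\ell(w)=E_w|W(1)|-|w|>0,\qquad \kappa=2^{-3/2}\int_\R|w|\ell(w)^2\,dw>0,
\]
\[
\zeta_{t,h}=\eta_{t,h}(M)-\eta_{t,h}(B)-\kappa\bigl(L(t+2h)-L(t)\bigr).
\]
The variable $\zeta_{0,1}$ has moments bounded uniformly in $w$, and vanishes unless $W$ hits $0$ by time $2$. Hence $\phi(w)=E_w\zeta_{0,1}$ and $\psi(w)=E_w\zeta_{0,1}^2$ are $O(e^{-cw^2})$ for some $c>0$.

We claim that $\int\phi=0$. Expanding the square gives
\[
E_z\bigl(M(1)-M(0)\bigr)^2-1=\tfrac12\bigl\{E_z(|W(1)|-|z|)^2-1\bigr\}=-|z|\ell(z).
\]
Condition at time $1$, and use the independence of $W'$ and $W$ and the symmetry of the heat kernel. This yields
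\[
\int E_w\eta_{0,1}(M)\,dw=\frac1{\sqrt2}\int\bigl(-|z|\ell(z)\bigr)\bigl(|z|-E_z|W(1)|\bigr)\,dz=2\kappa .
\]
Since $E_w\eta_{0,1}(B)=0$ and $\int E_wL(2)\,dw=2$, the claim follows. The heat kernel at time $u$ has derivative $O(1/u)$, so we also get
\begin{equation}\label{e:decay}
\sup_w|E_w\phi(W(u))|\le C/(1+u),\qquad u\ge0.
\end{equation}

By scaling, given the past at time $t$, the variable $\zeta_{t,h}$ has mean $\sqrt h\,\phi(W(t)/\sqrt h)$ and second moment $h\psi(W(t)/\sqrt h)$. The density of $W(t)$ is bounded uniformly for $t\in I$, so $E|\zeta_{t,h}|=O(h)$ and $E\zeta_{t,h}^2=O(h^{3/2})$. Conditioning at time $t+2h$ and using \eqref{e:decay}, we find that $|E\zeta_{t,h}\zeta_{t+2jh,h}|\le Ch^{3/2}/j$ for $j\ge1$. Summing over the $O(1/h)$ blocks,
\[
E\bigl(\Sigma_k(M)-\Sigma_k(B)-\kappa L(I)\bigr)^2=O\bigl(h^{1/2}\log(1/h)\bigr),
\]
where $L(I)$ is the increment of $L$ over $I$. This is summable in $k$, so $\Phi_I(M)=\kappa L(I)$ almost surely. Now $L(I)>0$ almost surely on the event that $W$ has a zero in $I$. The assertion for the minimum follows because $\Phi_I$ is odd.
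\end{proof}

For $1\le r\le n$ write
\[
U=(\bM_n^{(1)},\dots,\bM_n^{(r-1)}),\quad Y=\bM_n^{(r)},\quad V=(\bM_n^{(r+1)},\dots,\bM_n^{(n)}).
\]
Let $C^+$ and $C^-$ be the sets of times in $[0,T]$ at which $Y$ equals $M_n^{(r-1)}$ and $M_n^{(r+1)}$ respectively; a missing neighbour gives the empty set. By (P2) and (P3), these are almost surely disjoint compact subsets of $(0,T)$, which contain no jump time of any particle.

\begin{Lemma}\label{lem:contacts}
For $0\le s<t\le T$ there are Borel sets of paths $E^\pm_{s,t}$, not depending on $r$ or $n$, such that almost surely
\[
C^\pm\cap[s,t]\ne\emptyset\quad\Longleftrightarrow\quad Y\in E^\pm_{s,t}.
\]
\end{Lemma}

\begin{proof}
If $\sigma\equiv0$, take the empty set. Otherwise, (P1) transfers Lemma~\ref{lem:Phi} to the paths $\Lambda(X_i)$, simultaneously for all dyadic intervals in $(0,T)$ on which the particles concerned do not jump.

Each point of $C^-$ has a neighbourhood, free of jumps and disjoint from $C^+$, on which $Y=X_i\vee X_j$ and $M_n^{(r+1)}=X_i\wedge X_j$ for a fixed pair $i\neq j$. The symmetric statement holds for $C^+$. By compactness, every sufficiently short interval meeting $C^-$ or $C^+$ lies in such a neighbourhood. If $Y$ is continuous on an interval which meets neither set, then by (P2) it coincides there with a single particle. So for all sufficiently short dyadic $I\subset(0,T)$ on which $Y$ is continuous, $\Phi_I(\Lambda(Y))$ is positive if $I$ meets $C^-$, negative if $I$ meets $C^+$, and zero otherwise.

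Let $E^-_{s,t}$ consist of the paths $y$ for which there are infinitely many dyadic $I\subset(s,t)$ such that $y$ is continuous on $I$ and $\Phi_I(\Lambda(y))>0$. Define $E^+_{s,t}$ with the opposite sign. Almost surely neither $s$ nor $t$ belongs to $C^+\cup C^-$, so these sets are as required.
\end{proof}

\subsection{Propagation of Conditional Independence}\label{sec:propagate}

For use in Section~\ref{sec:Poisson} we allow $r$ and $n$ to be random. Then $U$ and $V$ are tuples of random length, and $U$ determines $r$.

\begin{Proposition}\label{prop:propagate}
Assume {\rm(A)} or {\rm(B)}, with the law of $X(0)$ atomless. Let $(r,n)$ be independent of the particles, with $1\le r\le n$ and $En<\infty$. If $(U(0),Y(0),V(0))$ splits, then $(U,Y,V)$ splits on $[0,T]$.
\end{Proposition}

\begin{proof}
A \emph{pattern} is a partition $0=s_0<\dots<s_m=T$ by rational multiples of $T$, together with one of the following conditions for each interval $[s_{j-1},s_j]$:
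\begin{enumerate}
\item $Y$ is continuous on the interval, which misses $C^-$;
\item $Y$ is continuous on the interval, which misses $C^+$;
\item $Y$ has just one jump in the interval, it is upward, and the interval misses $C^-$;
\item $Y$ has just one jump in the interval, it is downward, and the interval misses $C^+$.
\end{enumerate}
There are countably many patterns. Almost surely at least one is fulfilled, since $C^+$, $C^-$ and the finite set of jump times are disjoint and compact. By Lemma~\ref{lem:contacts}, the event that a given pattern is fulfilled is determined by $Y$, up to a null set. By Lemma~\ref{lem:split}(b), it suffices to show that the law of $(U,Y,V)$ restricted to this event splits.

We prove by induction on $j$ that the law of the paths up to time $s_j$, restricted to the first $j$ conditions, splits. For $j=0$ this is the hypothesis. Write $[s,t]$ for the next interval. By symmetry we need only treat conditions (1) and (3).

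\smallskip
\emph{Condition {\rm(1)}.} Divide the particles into two groups, the first consisting of the $r$ highest at time $s$. By (P2), $Y$ jumps whenever a particle jumps across it or from it. Hence, almost surely, (1) holds exactly when the minimum of the first group is continuous and stays strictly above the second group throughout $[s,t]$. In that case $(U,Y)$ is the ranking of the first group and $V$ is the ranking of the second.

Let $R_{s,t}(w;\cdot)$ be the law of the ranked paths on $[s,t]$ of independent particles started at time $s$ from the tuple $w$. By the Markov property at $s$, the measure is extended from $[0,s]$ to $[0,t]$ by the kernel
\[
K_{s,t}=R_{s,t}\bigl(V(s);dv\bigr)\;R_{s,t}\bigl((U(s),Y(s));du,dy\bigr)\;\one_{\{y\text{ continuous},\ y>v\}}.
\]
Here $y>v$ means that $y$ exceeds every component of $v$ throughout $[s,t]$. The three factors are a lower move, an upper move and a lower move. So splitting is preserved.

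\smallskip
\emph{Condition {\rm(3)}.} This arises only under (B). By the compensation formula and the strong Markov property at the jump, the extending kernel is the concatenation
\begin{equation}\label{e:jumpkernel}
\int_s^t K_{s,\tau}\,Q^\uparrow\,K_{\tau,t}\,d\tau ,
\end{equation}
where $Q^\uparrow$ is the rate kernel of those jumps of the ranked configuration which raise $Y$. Let the configuration be $(u,a,v)$, with distinct entries. Such a jump takes a particle from some $x\in v\cup\{a\}$ to some $z>a$. Afterwards the $r$ highest positions are $u\cup\{z\}$, and the others are $(v\cup\{a\})\setminus\{x\}$. By \eqref{e:memoryless}, its rate is
\[
q(x,(a,\infty))\,\rho^+(a,dz).
\]
Thus $Q^\uparrow$ is a lower move, which chooses $x$, followed by an upper move, which chooses $z$.

To build \eqref{e:jumpkernel}, first adjoin $\tau$ to the middle variable, with Lebesgue measure on $[s,t]$; this is an upper move. Then perform the moves which make up $K_{s,\tau}$, $Q^\uparrow$ and $K_{\tau,t}$. All the measures are finite because $En<\infty$. At the end, the middle variable consists of $\tau$ and the pieces of $Y$. It carries the same information as the path of $Y$ on $[0,t]$, since $\tau$ is the only jump time of $Y$ in $[s,t]$. This completes the induction.
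\end{proof}

\begin{Theorem}\label{thm:Markov}
If $X$ satisfies {\rm(A)} or {\rm(B)}, then $X$ is Markov in rank on $[0,T]$.
\end{Theorem}

\begin{proof}
We must show that $(U,Y,V)$ splits for all fixed $r\le n$. If the law of $X(0)$ is atomless, the triple splits at time $0$ by the classical Markov property of order statistics, and Proposition~\ref{prop:propagate} applies. Under (A) with a general initial law, apply this to $X(\veps+\cdot)$ on $[0,T-\veps]$. Then let $\veps\downarrow0$, using Lemma~\ref{lem:split}(d) and continuity at $0$.
\end{proof}

\begin{Remark}\label{rem:two}
Observe three standard Brownian motions only at times $1$ and $2$. With $\varphi$ the standard normal density, the ranked values $x_1>x_2>x_3$ and $y_1>y_2>y_3$ have density
\[
6\prod_i\varphi(x_i)\sum_\pi\prod_i\varphi(y_{\pi(i)}-x_i),
\]
where $\pi$ runs over permutations. Divide by the term with $\pi$ the identity, which factorizes over the ranks, and let $F(a,b)$ be the quotient at $x=y=(a,0,-b)$. The Markov property in the rank would give $F(a,b)F(a',b')=F(a,b')F(a',b)$. As $a,b\to0$ and $a',b'\to\infty$, the left side tends to $6$ and the right side to $4$.
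\end{Remark}

\section{Converse Results for Continuous Paths}\label{sec:converse}

In this section and the next, $n\ge3$ is fixed and we change notation to
\[
U=\bM_n^{(1)},\qquad Y=(\bM_n^{(2)},\dots,\bM_n^{(n-1)}),\qquad V=\bM_n^{(n)}.
\]
Thus $(W_n)$ says that $(U,Y,V)$ splits. One particle may be highest at an early time and lowest at a later one. If it has memory, this ought to link $U$ with $V$. The difficulty is that the ranked paths do not show which particle went where.

\subsection{An Identity for Shifted Paths}\label{sec:shift}

Let $X$ be continuous, and let $J_1,J_2\subset\TT$ be disjoint compact intervals. Let $h_1\ge0$ and $h_2\le0$ be continuous functions on $\TT$ which vanish off $J_1$ and $J_2$ respectively. Suppose that for $a,b\in\{0,1\}$ the law of $X-ah_1-bh_2$ has a density $D_{ab}$ with respect to a probability measure $Q_0$. We realize the sample on the canonical space, put $P_0=Q_0^{\otimes n}$, and let $\cR$ be the $\sigma$-field generated by the ranked paths. Define
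\[
G=\{U>M_n^{(2)}\text{ on }J_1,\ V<M_n^{(n-1)}\text{ on }J_2\}\in\cR.
\]
On $G$, one particle $i_1$ is highest throughout $J_1$, and one particle $i_2$ is lowest throughout $J_2$. Put $S=G\cap\{i_1=i_2\}$ and
\[
\Pi_{ab}=\one_G\prod_{l=1}^nD_{a\one_{\{l=i_1\}},\,b\one_{\{l=i_2\}}}(X_l),\qquad F_{ab}=E_0[\Pi_{ab}\mid\cR].
\]

\begin{Lemma}\label{lem:det}
If $(W_n)$ holds, then $F_{11}F_{00}=F_{10}F_{01}$, $P_0$-almost surely.
\end{Lemma}

\begin{proof}
Regard $G$ also as a set of triples $(u,y,v)$. Let $\mu_{ab}$ be the restriction to $G$ of the law of $(U-ah_1,Y,V-bh_2)$, for a sample from $X$. Because of the signs of $h_1$ and $h_2$, this triple lies in $G$ exactly when, for a unique pair $(i,j)$, subtracting $ah_1$ from $X_i$ and $bh_2$ from $X_j$ produces a sample in $G\cap\{i_1=i,i_2=j\}$. The triple is then the ranking of the new sample, whose $P_0$-density on that set is $\Pi_{ab}$. So $F_{ab}$ is the density of $\mu_{ab}$ with respect to the $P_0$-law of the ranked paths.

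By $(W_n)$, we have $\mu_{ab}=\one_G\,m(dy)\alpha_a(y,du)\beta_b(y,dv)$, where $\alpha_a$ and $\beta_b$ are shifts of $\alpha$ and $\beta$. With respect to $m\otimes(\alpha_0+\alpha_1)\otimes(\beta_0+\beta_1)$, these four measures have densities of the form $\one_Gf_a(u,y)g_b(y,v)$, which satisfy the identity. The identity is homogeneous, so it does not depend on the dominating measure.
\end{proof}

\subsection{Laws Equivalent to Wiener Measure}\label{sec:Wiener}

Let $\WW$ be the law of standard Brownian motion on $[0,T]$.

\begin{Theorem}\label{thm:Wiener}
Suppose that the law of $X$ on $C[0,T]$ is equivalent to $\WW$. The following are equivalent:
\begin{enumerate}
\item[(i)] $X$ is a Markov process, not necessarily time homogeneous;
\item[(ii)] $X$ is Markov in rank on $[0,T]$;
\item[(iii)] $(W_n)$ holds on $[0,T]$ for some $n\ge3$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:Markov} shows that (i) implies (ii), and (ii) implies (iii). Assume (iii) and fix $t\in(0,T)$. In Subsection~\ref{sec:shift} take $Q_0=\WW$, $J_1\subset(0,t)$, $J_2=[t',T]$ with $t<t'<T$, and $h_1,h_2$ smooth. Steps 1--3 prove that
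\begin{equation}\label{e:DD}
D_{11}D_{00}=D_{10}D_{01}\qquad\WW\text{-a.e.}
\end{equation}
To do so we construct an event in $\cR$ on which the four densities are close in mean to prescribed constants, however the ranked values are shared among the particles.

\smallskip
\emph{Step 1: a grid.} Let $(d_{ab})$ be a point in the support of the $\WW$-law of the vector $(D_{ab})$, and let $0<\veps<1$. The function $e=\max_{a,b}|D_{ab}-d_{ab}|$ is integrable, and $\WW(e<\veps)>0$.

For $k\ge2$ put $\delta=1/k$, and choose a finite grid $\Gamma\subset(0,T]$ as follows. It contains the endpoints of $J_1$ and $J_2$, and cuts each of the two components of $[0,T]\setminus(J_1\cup J_2)$ into $k$ equal parts. On $J_1\cup J_2$ its mesh is at most $1/k$, and is so small that, with probability at least $1-1/k$, a Brownian path stays within $\delta/4$ of its linear interpolation there. Let $g_1,g_2$ be the linear interpolations of $\delta\one_{J_1}$ and $-\delta\one_{J_2}$ from $\Gamma\cup\{0\}$. Then $g_1'g_2'=0$ and $\int(g_i')^2=O(k\delta^2)\to0$.

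Let $e_k:\R^\Gamma\to[0,\infty)$ be the conditional expectation of $e$ under $\WW$ given the grid values. Since the mesh tends to $0$, we have $e_k\to e$ in $L^1(\WW)$. The shifts of $\WW$ by $ag_1+bg_2$ converge to $\WW$ in total variation. Approximating $e$ by continuous functions, we deduce that
\[
e_k\bigl((x+ag_1+bg_2)|_\Gamma\bigr)\to e(x)\quad\text{in $\WW$-probability},\qquad a,b\in\{0,1\}.
\]
Put $Z=\{e_k<\veps\}\subset\R^\Gamma$. For large $k$, the set of $z\in\R^\Gamma$ for which all four points $z+ag_1+bg_2$ lie in $Z$ therefore has positive Lebesgue measure. Fix such a $k\ge4n^2$, and fix $z$ so that these four points are Lebesgue density points of $Z$.

\smallskip
\emph{Step 2: an event in $\cR$.} For $0<\eta<\delta/2$, let $w=(w_1,\dots,w_n)$ range over the product of the $n$ cubes of side $\eta$ in $\R^\Gamma$ with centres
\[
z+g_1,\ z,\ \dots,\ z,\ z+g_2.
\]
A \emph{route} is a map $s:\Gamma\to\{1,\dots,n\}$ which is either always or never $1$ on $\Gamma\cap J_1$, and either always or never $n$ on $\Gamma\cap J_2$. Put $w_s=(w_{s(\tau)}(\tau))_{\tau\in\Gamma}$. If $w$ is uniformly distributed, each $w_s$ is uniform on a cube of side $\eta$ centred at one of the four density points. There are finitely many routes. So for all small $\eta$ the set
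\[
\mathcal A=\{w:\ w_s\in Z\text{ for every route }s\}
\]
has positive Lebesgue measure. Sorting the $n$ values in decreasing order at each grid time only permutes the vectors $w_s$, and maps $\mathcal A$ into itself. Hence the event $A_0\in\cR$, that the ranked grid values form a point of $\mathcal A$, has positive $P_0$-probability.

Let $A_{ij}$ be the part of $A_0$ on which $X_i$ is highest at all points of $\Gamma\cap J_1$ and $X_j$ is lowest at all points of $\Gamma\cap J_2$. Put $A^*=\bigcup_{i,j}A_{ij}$. As subsets of $(\R^\Gamma)^n$, the $n^2$ sets $A_{ij}$ have equal positive Lebesgue measure. Let $p$ be the density of the grid values under $\WW$. As $\eta\to0$, the joint density of the grid values of the sample converges uniformly on $A_{ij}$ to
\[
p(z+g_1+g_2)p(z)^{n-1}\quad\text{or}\quad p(z+g_1)p(z+g_2)p(z)^{n-2},
\]
according as $i=j$ or $i\ne j$. These numbers are equal, because $g_1'g_2'=0$. So we may fix $\eta$ so small that $P_0(\bigcup_iA_{ii}\mid A^*)\ge1/(2n)$.

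Put $A=A_0\cap G$. Then $A\in\cR$ and $A\subset A^*$. On $A_{ij}$, the linear interpolation of $X_i$ exceeds the other interpolations by more than $\delta/2$ on $J_1$, and that of $X_j$ is below the others by more than $\delta/2$ on $J_2$. The deviations from the interpolations are independent of the grid values. Therefore $P_0(A\mid A^*)\ge1-n/k$, and
\begin{equation}\label{e:AS}
P_0(A\mid A^*)\ge1-\frac1{4n},\qquad P_0(S\mid A)\ge\frac1{4n}.
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{e:DD}.} On $A^*$, the ranks of any particle at the grid times form a route, so its vector of grid values lies in $Z$. Given all the grid values, the variables $e(X_l)$ are thus independent, with means less than $\veps$. Put
\[
\pi_{ab}=\one_S\,d_{ab}d_{00}^{n-1}+(1-\one_S)\,d_{a0}d_{0b}d_{00}^{n-2},\qquad c=\max_{a,b}d_{ab}.
\]
On $G$ we have $|\Pi_{ab}-\pi_{ab}|\le\prod_l(c+e(X_l))-c^n$. Integrate the right side over $A^*$ and use \eqref{e:AS}. With $\bar\pi_{ab}=E_0[\pi_{ab}\mid\cR]$, and since $A\in\cR$, we obtain
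\[
E_0\bigl[|F_{ab}-\bar\pi_{ab}|\bigm| A\bigr]\le E_0\bigl[|\Pi_{ab}-\pi_{ab}|\bigm| A\bigr]\le2\bigl((c+\veps)^n-c^n\bigr)\le C\veps,
\]
where $C$ depends only on $c$ and $n$.

Put $\theta=P_0(S\mid\cR)$. By \eqref{e:AS}, we have $\theta\ge1/(8n)$ with conditional probability at least $1/(8n)$ given $A$. By Markov's inequality there is therefore a point of $A$ at which $\theta\ge1/(8n)$, all four differences $|F_{ab}-\bar\pi_{ab}|$ are at most $64nC\veps$, and the identity of Lemma~\ref{lem:det} holds. On the other hand,
\[
\bar\pi_{11}\bar\pi_{00}-\bar\pi_{10}\bar\pi_{01}=\theta\,d_{00}^{2n-2}(d_{11}d_{00}-d_{10}d_{01}).
\]
Hence $d_{00}^{2n-2}(d_{11}d_{00}-d_{10}d_{01})=O(\veps)$, with a constant depending only on $c$ and $n$. As $\veps$ is arbitrary, this quantity vanishes. The vector $(D_{ab})$ lies almost everywhere in the support of its law, and $D_{00}>0$ almost everywhere. This proves \eqref{e:DD}.

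\smallskip
\emph{Step 4: the Markov property at $t$.} Put $\Psi=\log D_{00}$. The Cameron--Martin factors in \eqref{e:DD} cancel, since $h_1'h_2'=0$, and we are left with
\begin{equation}\label{e:Psi}
\Psi(x+h_1+h_2)-\Psi(x+h_1)=\Psi(x+h_2)-\Psi(x)\qquad\WW\text{-a.e.}
\end{equation}
For fixed $h_2$, the Cameron--Martin functions $h_1$ satisfying \eqref{e:Psi} form an additive group. The group is closed, because translation is continuous in probability. The same is true with $h_1$ and $h_2$ interchanged. As $J_1$ and $J_2$ were arbitrary, \eqref{e:Psi} holds for all Cameron--Martin functions $h_1$ vanishing on $[t,T]$ and $h_2$ vanishing on $[0,t]$.

Decompose $x$ into its bridge $\xi$ on $[0,t]$, its value $x(t)$, and its increments $\chi$ after $t$. These are independent under $\WW$, and $h_1,h_2$ range over the Cameron--Martin spaces of $\xi$ and $\chi$. A measurable function on a Gaussian space which is almost everywhere invariant under each Cameron--Martin shift is almost everywhere constant \cite[Section 2.5]{Bogachev}; by continuity in probability, a countable dense set of shifts suffices. Together with Fubini's theorem, this shows that the right side of \eqref{e:Psi} does not depend on $\xi$. So, for an independent bridge $\xi'$, the difference
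\[
\Psi(\xi,x(t),\chi)-\Psi(\xi',x(t),\chi)
\]
is invariant under the shifts of $\chi$, and hence does not depend on $\chi$. Fixing a typical $\xi'$ gives
\[
\Psi=\Psi_1(\xi,x(t))+\Psi_2(x(t),\chi)\qquad\WW\text{-a.e.}
\]
Thus the past and the future of $X$ are independent given $X(t)$. Since $t$ was arbitrary, (i) holds.
\end{proof}

\subsection{Fractional Brownian Motion}\label{sec:fbm}

Lemma~\ref{lem:det} also applies to laws which are singular with respect to Wiener measure.

\begin{Theorem}\label{thm:fbm}
Let $X$ be fractional Brownian motion on $\TT=\R$ with Hurst index $H\in(0,1)$. If $H=1/2$, then $X$ is Markov in rank. If $H\ne1/2$, then $(W_n)$ fails for every $n\ge3$.
\end{Theorem}

\begin{proof}
For $H=1/2$, use Theorem~\ref{thm:Markov}, Lemma~\ref{lem:split}(d) and the independence of the two halves of the path.

Let $H\ne1/2$. The covariance of $X$ is
\[
EX(t)X(s)=c_H\int(e^{it\lambda}-1)(e^{-is\lambda}-1)|\lambda|^{-1-2H}d\lambda,\qquad c_H>0.
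\]
For $h\in C_c^\infty(0,\infty)$ define a continuous function $\psi$ through its Fourier transform, $\hat\psi(\lambda)=(2\pi c_H)^{-1}|\lambda|^{1+2H}\hat h(\lambda)$. Off the support of $h$,
\begin{equation}\label{e:psi}
\psi(t)=c_H'\cos(\pi H)\int h(s)|t-s|^{-2-2H}ds,\qquad c_H'\ne0.
\end{equation}
So $\int|\psi X|<\infty$ almost surely, and Fourier inversion gives $E[X(t)\int\psi X]=h(t)$. By the Cameron--Martin theorem, the law of $X-h$ has density $\exp(-\int\psi x-\frac12\int\psi h)$ with respect to the law of $X$, which we take as $Q_0$.

Choose $J_1,J_2\subset(0,\infty)$ and smooth nonzero $h_1,h_2$ as in Subsection~\ref{sec:shift}, with corresponding functions $\psi_1,\psi_2$. By \eqref{e:psi}, $\gamma=\int\psi_1h_2\ne0$. On $G$ put $\xi_j=\int\psi_jX_{i_j}$. Both $|\xi_1|$ and $|\xi_2|$ are bounded by the finite $\cR$-measurable variable
\[
K=\int(|\psi_1|+|\psi_2|)(|U|+|V|).
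\]
Suppose that $(W_n)$ holds. Apply Lemma~\ref{lem:det} to $\lambda_1h_1$ and $\lambda_2h_2$, for positive rational $\lambda_1,\lambda_2$. Almost surely on $G$,
\[
E\bigl[e^{-\lambda_1\xi_1-\lambda_2\xi_2-\lambda_1\lambda_2\gamma\one_S}\bigm|\cR\bigr]
=E\bigl[e^{-\lambda_1\xi_1}\bigm|\cR\bigr]\,E\bigl[e^{-\lambda_2\xi_2}\bigm|\cR\bigr].
\]
When computed with a regular conditional distribution, both sides are entire functions of $(\lambda_1,\lambda_2)$. So they agree for all real values. Taking $\lambda_1=\lambda>0$ and $\lambda_2=-\lambda\sgn\gamma$, we get
\[
P(S\mid\cR)\,e^{|\gamma|\lambda^2-2K\lambda}\le e^{2K\lambda}.
\]
Letting $\lambda\to\infty$ shows that $P(S)=0$.

Now add to $X_1$ a large multiple of a function in $C_c^\infty(0,\infty)$ which equals $1$ on $J_1$ and $-1$ on $J_2$. This changes the law of the sample to an equivalent one, under which $S$ has positive probability. Hence $P(S)>0$, a contradiction.
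\end{proof}

\section{Ranked Paths of L\'evy Processes}\label{sec:Levy}

When there are jumps, the Markov property in time no longer suffices. A particle which jumps from the bottom of the sample to the top leaves its take-off point in $V$ and its landing point in $U$, and $Y$ records neither. Over a short horizon this effect can be isolated.

\begin{Theorem}\label{thm:Levy}
Let $X-X(0)$ be a L\'evy process, independent of $X(0)$, with arbitrary drift and Gaussian part and with L\'evy measure $\nu$. Suppose that the law $\mu$ of $X(0)$ is atomless and that its support contains a half-line. The following are equivalent:
\begin{enumerate}
\item[(i)] for some $c_\pm\ge0$ and $\theta_\pm>0$,
\begin{equation}\label{e:Kou}
\nu(dx)=\bigl(c_+e^{-\theta_+x}\one_{\{x>0\}}+c_-e^{\theta_-x}\one_{\{x<0\}}\bigr)\,dx;
\end{equation}
\item[(ii)] $X$ is Markov in rank on $[0,T]$ for every $T>0$;
\item[(iii)] for some $n\ge3$, $(W_n)$ holds on $[0,T]$ for every $T>0$.
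\end{enumerate}
\end{Theorem}

\begin{proof}
Under (i), assumption (B) holds with $\rho^\pm(a,\cdot)$ the law of $a\pm\mathcal E/\theta_\pm$, where $\mathcal E$ is standard exponential. So (i) implies (ii), and (ii) implies (iii).

Assume (iii). Let $O$ be an open half-line in the support of $\mu$, and take $a<b$ in $O$. Let $\lambda$ be the finite measure obtained by restricting $\mu(dx)\nu(dz-x)$ to $(-\infty,a)\times(b,\infty)$. We first show that $\lambda$ is a product measure. We may suppose that its mass $\|\lambda\|$ is positive.

Put $\veps=(b-a)/10$, $B=[a+4\veps,b-4\veps]$ and $B'=[a+3\veps,b-3\veps]$, and consider the event
\[
A=\{V(0)<a,\ U(T)>b\}\cap\bigcap_{r<n}\{M_n^{(r)}(0)\in B\}\cap\bigcap_{r>1}\{M_n^{(r)}(T)\in B'\}.
\]
It is the intersection of an event determined by $(U,Y)$ with one determined by $V$. So the law of $(U,Y,V)$ given $A$ splits.

Write $X_i=X_i(0)+Z_i+N_i$, where $N_i$ is the sum of the \emph{big} jumps, those of modulus greater than $\veps/3$. The three terms are independent. By Doob's inequality, $P(\sup_{[0,T]}|Z_i|>\veps/3)=O(T)$ as $T\to0$. When $|Z_i|$ first passes $\veps/3$ it is at most $2\veps/3$, so the strong Markov property gives $P(\sup_{[0,T]}|Z_i|>\veps)=O(T^2)$. Let $\Omega_T$ be the event that all $|Z_i|$ are at most $\veps$ on $[0,T]$ and that the whole sample has at most one big jump. Then $P(\Omega_T^c)=O(T^2)$.

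On $A\cap\Omega_T$, the particle starting below $a$ must make a big jump. The others then stay in $B'$, so it is this particle which ends above $b$. Thus $A\cap\Omega_T$ is the disjoint union of events $A_1,\dots,A_n$, where $A_i$ requires that
\begin{itemize}
\item $X_i(0)<a$, $X_i(T)>b$, $\sup_{[0,T]}|Z_i|\le\veps$, and $X_i$ has exactly one big jump;
\item every other particle $X_l$ starts in $B$, has $\sup_{[0,T]}|Z_l|\le\veps$, and has no big jump.
\end{itemize}

On $A_i$, let $\tau$ be the time of the big jump. Then $X_i<a+\veps$ before $\tau$ and $X_i>b-2\veps$ from $\tau$ on. So $Y$ is a function of $\tau$ and the other particles. Given that $X_i$ has exactly one big jump, $\tau$ is independent of $X_i(0)$, $Z_i$ and the size of the jump. Consequently, given $A_i$, the pair
\[
(V(0),U(T))=(X_i(0),X_i(T))
\]
is independent of $Y$. The joint law does not depend on $i$, so the same holds given $A\cap\Omega_T$. Let $\lambda_T$ be the conditional law of the pair. Since $\mu$ is atomless and $\sup_{[0,T]}|Z_i|\to0$ in probability,
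\[
P(A_i)\sim T\|\lambda\|\mu(B)^{n-1},\qquad \lambda_T\Rightarrow\lambda/\|\lambda\|\qquad(T\to0).
\]
The laws of the sample given $A$ and given $A\cap\Omega_T$ therefore differ by $O(T)$ in total variation. By Lemma~\ref{lem:split}(c), $\Cov_{\lambda_T}(f(z),g(x))=O(T)$ for all bounded continuous $f,g$. Letting $T\to0$, we conclude that $\lambda$ is a product measure.

Put $\bar\nu(w)=\nu(w,\infty)$ for $w>0$. We have shown that for $z,z'\ge b$,
\[
\bar\nu(z-x)\,\bar\nu(z'-x')=\bar\nu(z'-x)\,\bar\nu(z-x')
\]
for $\mu\otimes\mu$-almost all $x,x'<a$. Since $\bar\nu$ is right-continuous, this extends to all $x,x'<a$ in $O$. Now $O$ is a half-line and $a<b$ are arbitrary in $O$, so
\begin{equation}\label{e:cauchy}
\bar\nu(w)\,\bar\nu(w+s+s')=\bar\nu(w+s)\,\bar\nu(w+s'),\qquad w>0,\ s,s'\ge0.
\end{equation}
Taking $s=s'$ shows that $\bar\nu(w+s)>0$ implies $\bar\nu(w+2s)>0$. Hence $\bar\nu$ is identically zero or everywhere positive. In the second case, \eqref{e:cauchy} says that the monotone function $s\mapsto\log\{\bar\nu(w+s)/\bar\nu(w)\}$ is additive, and so linear, for each $w>0$. As $\bar\nu$ vanishes at infinity, it is a multiple of $e^{-\theta_+w}$ with $\theta_+>0$. The same argument applied to $-X$ deals with the negative jumps.
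\end{proof}

\section{Poisson Samples and Brown--Resnick Systems}\label{sec:Poisson}

Let $\mu$ be an atomless measure on $\R$ of infinite mass. Start particles from the points of a Poisson random measure with mean measure $\mu$, and let them move independently according to a common Markov family $(P_x)$. Assume that
\begin{equation}\label{e:finite}
\int\mu(dx)\,P_x\Bigl(\sup_{t\le T}X(t)>c\Bigr)<\infty,\qquad c\in\R.
\end{equation}
Only finitely many particles exceed any given level before time $T$. So the $r$th largest position $Y^{(r)}(t)$ defines a path $\bY^{(r)}$ in $D[0,T]$, for every $r\ge1$.

\begin{Theorem}\label{thm:Poisson}
Suppose that the motion has a generator as in {\rm(B)}, and that \eqref{e:finite} holds. Then $\{\bY^{(r)},r\ge1\}$ is a Markov chain in $D[0,T]$, with a transition kernel which does not depend on $r$.
\end{Theorem}

\begin{proof}
For large $K$, keep only the particles starting above $-K$. Their number $n$ is Poisson, and they form an iid sample from a process satisfying (B). Let $r$ be independent of the whole system, with $P(r=j)=2^{-j}$ for $j\ge1$, and condition on $r\le n$. Define $U,Y,V$ as in Section~\ref{sec:Markov}. By the Mecke formula, the law of $(U(0),Y(0),V(0))$ is proportional to
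\[
\one_{\{y>-K\}}\mu(dy)\;2^{-|u|}\mathcal P_{(y,\infty)}(du)\;\mathcal P_{(-K,y)}(dv).
\]
Here $\mathcal P_J$ is the law of the ranked Poisson points in $J$, and $|u|$ is the length of $u$. This measure splits, so $(U,Y,V)$ splits by Proposition~\ref{prop:propagate}.

Almost surely, for all large $K$, we have $n>r$ and the top $r+1$ ranked paths agree with those of the full system. Keep only the first component of $V$, using a cemetery state if $V$ is empty. The triple then converges in total variation as $K\to\infty$. By Lemma~\ref{lem:split}(c),
\[
\bigl((r,\bY^{(1)},\dots,\bY^{(r-1)}),\ \bY^{(r)},\ \bY^{(r+1)}\bigr)
\]
splits. Let $\beta$ be the conditional law of its third entry given its second. Conditioning on $r=j$ shows that $\beta(\bY^{(j)},\cdot)$ is the conditional law of $\bY^{(j+1)}$ given $\bY^{(1)},\dots,\bY^{(j)}$, for every $j$.
\end{proof}

Now take $\mu(dx)=e^{-x}dx$, and let the displacements be copies of a L\'evy process $\xi$ with $Ee^{\xi(1)}=1$. The top path is then a stationary max-stable process, known as a L\'evy--Brown--Resnick process \cite{EK}. The original process of Brown and Resnick \cite{BR} has $\xi(t)=B(t)-t/2$, with $B$ a standard Brownian motion.

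\begin{Corollary}\label{cor:BR}
For this system, $\{\bY^{(r)},r\ge1\}$ is a Markov chain in $D[0,T]$ for every $T>0$ if and only if the L\'evy measure of $\xi$ has the form \eqref{e:Kou}. The chain is then homogeneous. In particular, this holds for the original Brown--Resnick system.
\end{Corollary}

\begin{proof}
The integral in \eqref{e:finite} equals $e^{-c}E\exp(\sup_{[0,T]}\xi)$. It is finite because the strong Markov property gives $P(\sup_{[0,T]}\xi>x)\le CP(\xi(T)>x-C)$ for some $C$ and all $x$. Sufficiency now follows from Theorem~\ref{thm:Poisson}.

Conversely, suppose that the sequence is Markov. Then
\[
\bigl(\bY^{(1)},\ \bY^{(2)},\ (\bY^{(3)},\bY^{(4)})\bigr)
\]
splits, and still does so given $\{Y^{(3)}(0)>0,\ Y^{(4)}(0)\le-K\}$, for $K>0$. The conditioned system consists of three iid particles with standard exponential starting points, and an independent Poisson system started below $-K$. By \eqref{e:finite}, the supremum of the latter over $[0,T]$ tends to $-\infty$ in probability as $K\to\infty$. So the top three paths converge in total variation to the ranked paths of the three particles. Hence $(W_3)$ holds on every $[0,T]$ for the exponential initial law, and Theorem~\ref{thm:Levy} gives \eqref{e:Kou}.
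\end{proof}

\section{Closing Remarks}\label{sec:final}

The proof of Theorem~\ref{thm:Markov} needs the absence of triple collisions, which can fail for diffusions with a singular speed measure. We do not know whether every regular diffusion with an atomless speed measure is Markov in rank. Theorem~\ref{thm:Levy} leaves open the classification of L\'evy processes started from a fixed point, where ties may persist. It would also be useful to have an explicit description of the kernel in Theorem~\ref{thm:Poisson}, since it would generate the successive ranks below a Brown--Resnick path one at a time.

\end{document}
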